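# A Sharp Reward-Scale Threshold for Sampling in Bayesian Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Inverse Reinforcement Learning (IRL) infers a distribution over reward functions from the actions of an expert. Ramachandran and Amir proved that their sampler, `PolicyWalk`, mixes rapidly on an $N$-state Markov Decision Process when rewards are bounded by $O(1/N)$. We replace $N$ in this condition by a quantity $\kappa$, the *congestion* of the observations. Up to reward scale $c/\kappa$ the walk has relaxation time linear in $N$. A constant factor higher, no polynomial-time sampler exists unless NP = RP. It follows that gridworlds admit rewards of constant size. We also determine the exact exponent of the tractable reward scale for processes with small transition probabilities and for processes of in-degree $\Delta$ with discount factor above $1/\Delta$. All results hold both for the likelihood originally analysed and for the normalized softmax likelihood.

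## 1 Introduction

The sampling problem of Bayesian IRL is the following. **Given** a Markov Decision Process (MDP) without rewards, a prior on rewards, and a list of actions taken by an expert, **draw** a reward function from the posterior. Samples estimate the posterior mean, which [Ramachandran and Amir, 2007] use for both reward learning and apprenticeship learning.

Their Theorem 4 states that `PolicyWalk` with a uniform prior mixes in $O(N^2\log 1/\epsilon)$ steps if $R_{max}=O(1/N)$. The proof treats the discount factor $\gamma$ and the confidence parameter $\alpha$ as constants and uses at most $N$ observations. The hypothesis cannot be removed by rescaling, because the shape of the posterior depends on $\beta=\alpha R_{max}$. In fact it forces the posterior density to lie within a constant factor of the prior.

In this paper we determine how large $\beta$ can be. The congestion $\kappa$ measures how much of the evidence can bear on the reward of a single state. We prove rapid mixing when $\beta\kappa\le c$ (Theorem 2) and hardness already for $\beta\kappa\le C/\gamma^2$ (Theorem 3), with absolute constants $c$ and $C$. For fixed $\gamma$, with each state observed at most once, this gives the following table. Here $c'>0$ does not depend on $N$, $\xi>0$ is arbitrary, and $\theta=\log(\gamma\Delta)/\log\Delta<1$.

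| Dynamics | Rapid mixing for $\beta$ up to | Hard for $\beta$ up to |
|---|---|---|
| Arbitrary | $c'N^{-1}$ (known) | $N^{-1+\xi}$ |
| Transition probabilities $\le N^{-a}$, $0<a<1$ | $c'N^{-1+a/2}$ | $N^{-1+a/2+\xi}$ |
| In-degree $\le\Delta$, $\gamma\Delta>1$ | $c'N^{-\theta}$ | $N^{-\theta+\xi}$ |
| In-degree $\le\Delta$, $\gamma\Delta<1$ | $c'$ | |
| Gridworlds, any $\gamma<1$ | $c'$ | |

Our analysis has several further advantages. It covers the normalized likelihood, allows any number of actions, and extends to arbitrary independent priors on finite sets of bounded rewards. It also allows the log-likelihood to vary by an amount of order $N$ over the reward space.

Section 2 fixes notation and Section 3 introduces congestion. Section 4 proves the functional inequalities from which Section 5 derives rapid mixing. Section 6 proves hardness. Sections 7 and 8 cover related work and open questions.

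## 2 Preliminaries

An MDP $(S,A,T,\gamma)$ has $N\ge2$ states, finitely many actions, transition probabilities $T(s,a,s')$ and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Rewards depend on the state alone, and we write $x=\boldsymbol R/R_{max}\in[-1,1]^N$.

Start at $s$, take action $a$, and then follow a stationary policy $\pi$. The resulting *occupancy vector* is
$$d(s')=\sum_{\ell\ge0}\gamma^\ell\Pr(\text{the state at time }\ell\text{ is }s'),\qquad \|d\|_1=H.$$
The optimal value $Q^*(s,a,x)$ is the maximum over $\pi$ of $d\cdot x$. It is therefore convex in $x$, and a maximizing $d$ is a subgradient.

The evidence is a list $(s_1,a_1),\dots,(s_k,a_k)$ with $k\ge1$. The pairs need not form one trajectory. With $\beta=\alpha R_{max}>0$, we consider two log-likelihoods:
$$f(x)=\beta\sum_iQ^*(s_i,a_i,x),\tag{1}$$
$$f(x)=\sum_i\Big(\beta Q^*(s_i,a_i,x)-\log\sum_ae^{\beta Q^*(s_i,a,x)}\Big).\tag{2}$$
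The *energy model* (1) is the one analysed by Ramachandran and Amir. The *softmax model* (2) keeps the dependence of the normalizer on the rewards. The posterior is $\mu\propto e^f\nu$, where the prior $\nu=\prod_s\nu_s$ has finite support in $[-1,1]^N$.

For the *uniform prior*, each $\nu_s$ is uniform on $m\ge2$ equally spaced points from $-1$ to $1$. We use the lazy form of `PolicyWalk`. It proposes each grid neighbour $x'$ of $x$ with probability $1/(4N)$, accepts with probability $\min\{1,e^{f(x')-f(x)}\}$, and otherwise stays put. Its Dirichlet form is
$$\mathcal E(g)=\frac1{4N}\sum_{\text{edges }\{x,x'\}}\min\{\mu(x),\mu(x')\}\,(g(x)-g(x'))^2 .$$
Its *relaxation time* is the least $K$ with $\mathrm{Var}(g)\le K\mathcal E(g)$ for all $g$.

We write $\mathrm{Ent}(G)=E[G\log G]-EG\log EG$. The symbols $E_s,\mathrm{Var}_s,\mathrm{Ent}_s$ refer to the conditional law of $x_s$ given the other coordinates. Distances between distributions are in total variation, and $0<\epsilon\le1/2$. The letter $C$ denotes absolute constants that may change from line to line.

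We use the following standard results [Diaconis and Saloff-Coste, 1996; Holley and Stroock, 1987].

**Theorem 1.**

1. *If a finite lazy reversible chain satisfies $\mathrm{Ent}(g^2)\le K\mathcal E(g)$ for all $g$, then from any start it is within $\epsilon$ of $\mu$ after $O(K(\log\log(1/\min\mu)+\log(1/\epsilon)))$ steps.*
2. *Under the uniform law on $\{1,\dots,m\}$, both $\mathrm{Var}(g)$ and $\mathrm{Ent}(g^2)$ are at most $Cm\sum_{j<m}(g(j+1)-g(j))^2$.*
3. *If $\mu\le b\mu'$ pointwise, then $\mathrm{Var}_\mu\le b\,\mathrm{Var}_{\mu'}$ and $\mathrm{Ent}_\mu\le b\,\mathrm{Ent}_{\mu'}$.*
4. *A product measure satisfies $\mathrm{Ent}(G)\le\sum_sE\,\mathrm{Ent}_s(G)$.*

## 3 Congestion

One observation may depend on every reward in the MDP. However, each policy has only a total occupancy of $H$ to distribute among the states. Our definition exploits this.

### 3.1 Influence of the Evidence

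Let $\mathcal D_i$ be the set of occupancy vectors that start at $s_i$, over all first actions and policies. A vector $w_i\in(0,\infty)^N$ is an *envelope* for observation $i$ if
$$\Big(\max_{d\in\mathcal D_i}\|d/w_i\|_1\Big)\Big(\max_{d\in\mathcal D_i}\|d/w_i\|_\infty\Big)\le1,$$
where division is coordinatewise. In particular, it suffices that $\|d/w_i\|_1\le1$ for all $d\in\mathcal D_i$. The *congestion* is
$$\kappa=\inf_{w_1,\dots,w_k}\ \max_s\sum_iw_i(s),$$
with the infimum over envelopes. Since $d(s_i)\ge1$, we have $\kappa\ge1$. When bounding $\kappa$ we may set $w_i=0$ on states unreachable from $s_i$, by taking a limit.

Say that a function $f$ has *load at most $\lambda$* if $f=\sum_j\pm\varphi_j$ for finitely many convex $\varphi_j:\mathbb R^N\to\mathbb R$, and there are $w_j\in(0,\infty)^N$ and $r_j>0$ such that:

- at every point, $\varphi_j$ has a subgradient $p$ with $2\|p/w_j\|_\infty\le r_j$ and $2\|p/w_j\|_1\le1/r_j$;
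- $\sum_jw_j(s)\le\lambda$ for every $s$.

The first condition implies $2|p(s)|\le w_j(s)$. So changing $x_s$ within $[-1,1]$ changes $\varphi_j$ by at most $w_j(s)$, and $f$ by at most $\lambda$.

**Lemma 1.** *In both models, $f$ has load at most $8\beta\kappa$.*

*Proof.* Choose envelopes with $\sum_iw_i\le2\kappa$. Observation $i$ contributes $\beta Q^*(s_i,a_i,\cdot)$ and, in (2), the negative of $\log\sum_ae^{\beta Q^*(s_i,a,\cdot)}$. Both functions are convex, and at every point each has a subgradient in the convex hull of $\beta\mathcal D_i$. Give each the weight vector $2\beta w_i$ and the number $r=\max_{d\in\mathcal D_i}\|d/w_i\|_\infty$. □

### 3.2 Bounds from the Dynamics

Let $\mathrm{dist}(s,s')$ be the least number of transitions of positive probability leading from $s$ to $s'$. Put $n_\ell=\max_s|\{i:\mathrm{dist}(s_i,s)\le\ell\}|$.

**Lemma 2.**

1. *Always $\kappa\le H\max_\ell n_\ell\le Hk$.*
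2. *Always $\kappa\le\big(\sum_{\ell\ge0}\sqrt{\gamma^\ell n_\ell}\big)^2$.*
3. *If the $s_i$ are distinct and all transition probabilities are at most $p$, then $\kappa\le(H+1)N\sqrt p$.*

*Proof.* For part 1, take $w_i=H$ on the states reachable from $s_i$.

For part 2, let $\Sigma=\sum_\ell\sqrt{\gamma^\ell n_\ell}$, $v_\ell=\Sigma\sqrt{\gamma^\ell/n_\ell}$ and $w_i(s)=\sum_{\ell\ge\mathrm{dist}(s_i,s)}v_\ell$. A state visited at time $\ell$ has weight at least $v_\ell$, so $\|d/w_i\|_1\le\sum_\ell\gamma^\ell/v_\ell=1$. Also $\sum_iw_i(s)\le\sum_\ell v_\ell n_\ell=\Sigma^2$.

For part 3, take $w_i(s)=H\sqrt p+\mathbf 1\{s=s_i\}/\sqrt p$. Then $\|d/w_i\|_1\le1/\sqrt p$. Since $d(s)\le Hp+\mathbf 1\{s=s_i\}$, we also have $\|d/w_i\|_\infty\le\sqrt p$. Finally $\sum_iw_i(s)\le HN\sqrt p+1/\sqrt p$, and $p\ge1/N$. □

The *in-degree* of an MDP is the largest number of other states that can move to a given state in one step. Suppose it is at most $\Delta\ge2$ and the $s_i$ are distinct. Then $n_\ell\le\min\{2\Delta^\ell,N\}$. Splitting the sum in part 2 at $\ell=\log_\Delta N$ gives, for fixed $\gamma$ and $\Delta$,
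$$\kappa=\begin{cases}O(1)&\gamma\Delta<1,\\O(\log^2N)&\gamma\Delta=1,\\O(N^\theta)&\gamma\Delta>1.\end{cases}\tag{3}$$

In a *gridworld*, $S\subset\mathbb Z^q$ and a move changes each coordinate by at most one. With distinct $s_i$ we get $n_\ell\le(2\ell+1)^q$, so $\kappa=O(1)$ for every fixed $q$ and $\gamma<1$. If states are observed repeatedly, these bounds are multiplied by at most the largest multiplicity.

## 4 Functional Inequalities

We now show that small load implies a Poincaré inequality with constant close to one. Throughout this section $f$ has load at most $\lambda\le\lambda_0$, where $\lambda_0$ is a sufficiently small absolute constant.

We start from the discrete Bochner identity of [Boudou *et al.*, 2006]. The difficulty is that the matrix of second differences of $f$ can have arbitrarily large norm at individual points. We therefore bound it only after averaging, and absorb the error in the positive term of the identity.

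### 4.1 Two Reward Values per State

Fix $x^0,x^1\in[-1,1]^N$. For $z\in\{0,1\}^N$, let $x^z$ have coordinates $x_s^{z_s}$. Put $F(z)=f(x^z)$, and regard each $\varphi_j$ as a function of $z$ in the same way. Let $\sigma_s$ flip coordinate $s$, and put $\nabla_s\psi=\psi\circ\sigma_s-\psi$. In this subsection $E$ is expectation under the law proportional to $e^F$.

**Lemma 3.** *For any $g:\{0,1\}^N\to\mathbb R$, let $c_s=e^{\nabla_sF/2}$ and $u_s=c_s\nabla_sg$. Then*
$$\sum_{s\ne t}E[u_su_t]\ \ge\ -C\lambda\sum_sE[u_s^2].$$

*Proof.* Put $h_{st}=\nabla_s\nabla_tF$. We have $|\nabla_sF|\le\lambda$ and $|h_{st}|\le2\lambda$. Write $y_-=\max\{-y,0\}$. The subgradient inequality gives, at every $z$,
$$(\nabla_s\varphi_j)_-\le r_jw_j(s),\qquad\sum_s\frac{(\nabla_s\varphi_j)_-}{w_j(s)}\le\frac1{r_j}.\tag{4}$$
Since $\nabla_s\varphi_j$ changes sign under $\sigma_s$, also $|\nabla_s\varphi_j|\le r_jw_j(s)$. Define
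$$\|\psi\|_*^2=E\psi^2+\sum_tE(\nabla_t\psi)^2,\qquad e_s=\|u_s\|_*^2 .$$

*Step 1: from one-sided to two-sided differences.* Let $M_t=(\nabla_t\varphi_j)_-/w_j(t)$, so that $|\nabla_t\varphi_j|/w_j(t)=M_t+M_t\circ\sigma_t$. The change of variables $\sigma_t$ gives, for every $\psi$,
$$E[\psi^2(M_t\circ\sigma_t)]\le e^\lambda E[(\psi\circ\sigma_t)^2M_t]\le2e^\lambda E[(\psi^2+(\nabla_t\psi)^2)M_t].$$
Summing over $t$ and using $\sum_tM_t\le1/r_j$, we obtain
$$E\Big[\psi^2\sum_t\frac{|\nabla_t\varphi_j|}{w_j(t)}\Big]\le\frac C{r_j}\|\psi\|_*^2.\tag{5}$$
Hence $\Gamma_j^2=\sum_t(\nabla_t\varphi_j/w_j(t))^2$ satisfies
$$E[\psi^2\Gamma_j^2]\le C\|\psi\|_*^2.\tag{6}$$
Next, by Cauchy–Schwarz and $|\nabla_s\nabla_t\varphi_j|\le2r_jw_j(s)$,
$$h_{st}^2\le\lambda\sum_j\frac{(\nabla_s\nabla_t\varphi_j)^2}{w_j(t)}\le2\lambda\sum_jr_jw_j(s)\,\frac{|\nabla_t\varphi_j|+|\nabla_t(\varphi_j\circ\sigma_s)|}{w_j(t)}.$$
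The function $\varphi_j\circ\sigma_s$ also satisfies (4), and hence (5). So for every $s$,
$$E\Big[\psi^2\sum_{t\ne s}h_{st}^2\Big]\le C\lambda^2\|\psi\|_*^2.\tag{7}$$

*Step 2: the Bochner identity.* Let $s\ne t$. The logarithm of $e^Fc_sc_te^{h_{st}/4}$ is the average of $F$ over the square $z,\sigma_sz,\sigma_tz,\sigma_s\sigma_tz$, so it is constant on that square. Let $a,b,q$ be the values of $\nabla_sg,\nabla_tg,\nabla_s\nabla_tg$ at $z$. The sum of $\nabla_sg\nabla_tg$ over the square is
$$ab-a(b+q)-(a+q)b+(a+q)(b+q)=q^2 .$$
Consequently
$$B_{st}:=E[e^{h_{st}/4}u_su_t]=\tfrac14E[c_sc_te^{h_{st}/4}(\nabla_s\nabla_tg)^2]\ge0.\tag{8}$$
Put $B_s=\sum_{t\ne s}B_{st}$. This is within absolute constant factors of $\sum_{t\ne s}E(\nabla_s\nabla_tg)^2$. We have $|\nabla_su_s|\le C|u_s|$ and, for $t\ne s$,
$$\nabla_tu_s=c_se^{h_{st}/2}\,\nabla_s\nabla_tg+(e^{h_{st}/2}-1)u_s .$$
By (7) with $\psi=u_s$, the last term has mean square at most $C\lambda^2e_s$ after summing over $t\ne s$. Thus $B_s\le Ce_s$ and $e_s\le C(Eu_s^2+B_s)+C\lambda^2e_s$. For small $\lambda_0$ we conclude that
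$$B_s\le Ce_s,\qquad e_s\le C(Eu_s^2+B_s).\tag{9}$$

*Step 3: summation by parts.* For $v\in\mathbb R^N$ put $U_v=\sum_sv_su_s$ and $|v|_e^2=\sum_sv_s^2e_s$. Let $\Lambda$ be the least number $\ge1$ such that $EU_v^2\le\Lambda^2|v|_e^2$ for all $v$. Cauchy–Schwarz gives $\Lambda\le\sqrt N$.

Fix $j$ and drop it from the notation. Products and functions of vectors are taken coordinatewise. Define
$$W(v,v')=\sum_{s\ne t}v_sv'_t\,E[u_su_t\nabla_s\nabla_t\varphi].$$
We claim that
$$|W(v,v')|\le C\Lambda\,|wv|_e\,|v'|_e.\tag{10}$$

Including the terms $s=t$ changes $W$ by at most $2|wv|_e|v'|_e$, because $|\nabla_s\nabla_s\varphi|\le2w(s)$. The function $e^Fu_t$ changes sign under $\sigma_t$, so $E[u_t(\psi\circ\sigma_t)]=-E[u_t\psi]$ for all $\psi$. Taking $\psi=(u_s\circ\sigma_t)\nabla_s\varphi$ gives, for all $s,t$,
$$E[u_su_t\nabla_s\nabla_t\varphi]=-2E[u_su_t\nabla_s\varphi]-E[u_t\,\nabla_s\varphi\,\nabla_tu_s].$$
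Multiply by $v_sv'_t$ and sum over all $s,t$. By Cauchy–Schwarz and (6), the first term contributes in absolute value at most
$$2\Big(E\Big[\Gamma^2\sum_sw(s)^2v_s^2u_s^2\Big]\Big)^{1/2}(EU_{v'}^2)^{1/2}\le C\Lambda|wv|_e|v'|_e .$$
The second contributes at most
$$\Big(E\Big[\Gamma^2\sum_t(v'_t)^2u_t^2\Big]\Big)^{1/2}\Big(\sum_{s,t}w(s)^2v_s^2E(\nabla_tu_s)^2\Big)^{1/2}\le C|v'|_e|wv|_e .$$
This proves (10).

We now share the weight $w$ between the two arguments. The form $W$ is symmetric, and
$$\int_0^\infty e^{-\tau w(s)}w(t)e^{-\tau w(t)}\,d\tau=\frac{w(t)}{w(s)+w(t)} .$$
Hence $W(v,v)=2\int_0^\infty W(e^{-\tau w}v,\,we^{-\tau w}v)\,d\tau$, and (10) yields
$$|W(v,v)|\le2C\Lambda\int_0^\infty|we^{-\tau w}v|_e^2\,d\tau=C\Lambda\sum_sw(s)v_s^2e_s .$$
Summing over $j$, we get
$$\Big|\sum_{s\ne t}v_sv_tE[h_{st}u_su_t]\Big|\le C\Lambda\lambda|v|_e^2.\tag{11}$$

*Step 4: bounding $\Lambda$.* We have $|e^{h_{st}/4}-1-h_{st}/4|\le Ch_{st}^2$. By the symmetry of $h_{st}$ and (7),
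$$\sum_{s\ne t}E[h_{st}^2|v_su_s||v_tu_t|]\le\sum_sv_s^2E\Big[u_s^2\sum_{t\ne s}h_{st}^2\Big]\le C\lambda^2|v|_e^2 .$$
Together with (8) and (11), this gives
$$\Big|\sum_{s\ne t}v_sv_t\big(E[u_su_t]-B_{st}\big)\Big|\le C\Lambda\lambda|v|_e^2.\tag{12}$$
Since $B_{st}=B_{ts}\ge0$, we have $\sum_{s\ne t}v_sv_tB_{st}\le\sum_sv_s^2B_s\le C|v|_e^2$ by (9). Therefore $EU_v^2\le C(1+\Lambda\lambda)|v|_e^2$ for every $v$. So $\Lambda^2\le C(1+\Lambda\lambda)$, which forces $\Lambda\le C$.

Finally, take $v=(1,\dots,1)$ in (12) and use (9):
$$\sum_{s\ne t}E[u_su_t]\ge\sum_sB_s-C\lambda\sum_s(Eu_s^2+B_s).$$
The lemma follows once $C\lambda_0\le1$. □

### 4.2 General Priors

Expectations are now under $\mu\propto e^f\nu$, for any product prior $\nu$ with finite support in $[-1,1]^N$.

**Lemma 4.** *There is $\eta=1+C\lambda\le3/2$, independent of $\nu$, such that $\mathrm{Var}(g)\le\eta\sum_sE\,\mathrm{Var}_s(g)$ for all $g$.*

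*Proof.* Draw $x\sim\mu$ and $y\sim\nu$ independently. Let $x^{(s)}$ be $x$ with $x_s$ replaced by $y_s$. Put
$$u_s=e^{(f(x^{(s)})-f(x))/2}\big(g(x^{(s)})-g(x)\big),\qquad L_sg(x)=E[u_s\mid x].$$
Each $L_s$ is a Markov generator reversible for $\mu$, and $L=\sum_sL_s$ is irreducible.

Fix all coordinates except $s$, and let $\mu_s$ be the conditional law of $x_s$. Both the Dirichlet form of $L_s$ and $\mathrm{Var}_s(g)$ are weighted sums of $\frac12(g(x^{(s)})-g(x))^2$. The respective weights are $\mu_s(x_s)\nu_s(y_s)e^{(f(x^{(s)})-f(x))/2}$ and $\mu_s(x_s)\mu_s(y_s)$. Their ratio lies in $[e^{-2\lambda},e^{2\lambda}]$, and hence so do the nonzero eigenvalues of $-L_s$. In $L^2(\mu)$ this gives
$$\|L_sg\|^2\ge e^{-2\lambda}\langle g,-L_sg\rangle,\qquad\langle g,-L_sg\rangle\le e^{2\lambda}E\,\mathrm{Var}_s(g).\tag{13}$$
Also $Eu_s^2\le2e^{\lambda/2}\langle g,-L_sg\rangle$.

The pair $(x,y)$ can be generated in a second way. Draw $(x^0,x^1,z)$ with probability proportional to $\nu(x^0)\nu(x^1)e^{f(x^z)}$, and set $(x,y)=(x^z,x^{\mathbf 1-z})$. This has law $\mu\otimes\nu$ because $\nu(x^0)\nu(x^1)=\nu(x)\nu(y)$. Conditionally on $(x^0,x^1)$, the $u_s$ are exactly those of Lemma 3. The conclusion of that lemma therefore holds after averaging over $(x^0,x^1)$.

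For $s\ne t$, the independence of $y_s$ and $y_t$ gives $E[u_su_t]=\langle L_sg,L_tg\rangle$. Hence
$$\|Lg\|^2=\sum_s\|L_sg\|^2+\sum_{s\ne t}E[u_su_t]\ge(1-C\lambda)\langle g,-Lg\rangle .$$
So every nonzero eigenvalue of $-L$ is at least $1-C\lambda$, that is, $(1-C\lambda)\mathrm{Var}(g)\le\langle g,-Lg\rangle$. Now apply (13). □

Because Lemma 4 holds for every product prior, it passes from variance to entropy. This implication is due to [Anari *et al.*, 2022; 2024]. We include the argument in the form we need.

**Lemma 5.** *For all $G\ge0$, $\mathrm{Ent}(G)\le5N^{\eta-1}\sum_sE\,\mathrm{Ent}_s(G)$.*

*Proof.* For positive functions $\zeta_s$ of one variable, put $\Phi(\zeta)=\log E\prod_s\zeta_s(x_s)^{1/\eta}$. Let $\mu'\propto\mu\prod_s\zeta_s^{1/\eta}$. The second derivative of $\Phi$ in a direction $(v_s)$ is
$$\eta^{-2}\,\mathrm{Var}_{\mu'}\Big(\sum_s\frac{v_s(x_s)}{\zeta_s(x_s)}\Big)-\eta^{-1}\sum_sE_{\mu'}\frac{v_s(x_s)^2}{\zeta_s(x_s)^2}.$$
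The measure $\mu'$ is the posterior for another product prior, so this is nonpositive by Lemma 4. Thus $\Phi$ is concave.

By continuity and scaling, assume $G>0$ and $EG=1$. Take $\zeta_s=E[G\mid x_s]$. At $\mathbf 1$, both $\Phi$ and its derivative in the direction $\zeta-\mathbf 1$ vanish, so $\Phi(\zeta)\le0$. Apply the variational inequality $E[G\psi]\le\mathrm{Ent}(G)+\log Ee^\psi$ to $\psi=\eta^{-1}\sum_s\log\zeta_s$. It gives
$$\sum_s\mathrm{Ent}(E[G\mid x_s])\le\eta\,\mathrm{Ent}(G).$$

Conditioning on coordinates also changes only the prior, so this holds for every such conditional measure. If $n\ge2$ coordinates are free, the chain rule for entropy gives
$$\Big(1-\frac\eta n\Big)\mathrm{Ent}(G)\le\frac1n\sum_{s\text{ free}}E\,\mathrm{Ent}(G\mid x_s).$$
Iterating from $n=N$ down to $n=2$ proves the lemma with the constant
$$\frac1N\prod_{n=2}^N\frac n{n-\eta}=\prod_{n=2}^N\frac{n-1}{n-\eta}\le\exp\Big(\sum_{n=2}^N\frac{\eta-1}{n-3/2}\Big)\le e^{(\eta-1)(3+\log N)}\le5N^{\eta-1}.\qquad\square$$

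## 5 Rapid Convergence Below the Threshold

Besides `PolicyWalk` we consider its *redraw variant*. This picks a uniformly random state $s$, proposes a new $x_s$ from $\nu_s$, and uses the same acceptance rule.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds in both models, for every MDP and all evidence with $\beta\kappa\le c$.*

1. *With the uniform prior, `PolicyWalk` has relaxation time $\Theta(m^2N)$. From any start it is within $\epsilon$ of the posterior after $O(m^2N^{1+C\beta\kappa}\log(Nm/\epsilon))$ steps.*
2. *With any product prior of finite support in $[-1,1]^N$, the redraw variant started from the prior is within $\epsilon$ of the posterior after $O(N^{1+C\beta\kappa}\log(N/\epsilon))$ steps.*

*All implied constants are absolute, and $Cc\le1/2$.*

*Proof.* Take $c=\lambda_0/8$. By Lemma 1, Section 4 applies with $\lambda=8\beta\kappa$.

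With the uniform prior, the conditional law on each grid line is within a factor $e^\lambda$ of uniform. By parts 2 and 3 of Theorem 1, both $\sum_sE\,\mathrm{Var}_s(g)$ and $\sum_sE\,\mathrm{Ent}_s(g^2)$ are at most $Cm^2N\mathcal E(g)$. Lemmas 4 and 5 give
$$\mathrm{Var}(g)\le Cm^2N\,\mathcal E(g),\qquad\mathrm{Ent}(g^2)\le Cm^2N^\eta\,\mathcal E(g).$$
The uniform grid has variance at least $1/3$. So $g=x_s$ has $\mathrm{Var}(g)\ge e^{-\lambda}/3$, while $\mathcal E(g)\le1/(N(m-1)^2)$. This determines the relaxation time. The mixing bound follows from part 1 of Theorem 1, since $\log(1/\min\mu)\le N(\lambda+\log m)$.

For part 2, an update at $s$ produces each value $y$ with probability at least $e^{-\lambda}\nu_s(y)\ge e^{-2\lambda}\mu_s(y)$. The transition operator is therefore
$$P=e^{-2\lambda}\frac1N\sum_sE_s+(1-e^{-2\lambda})P'$$
for some $\mu$-reversible Markov operator $P'$. Entropy is convex, $P'$ does not increase it, and $\mathrm{Ent}(E_sG)=\mathrm{Ent}(G)-E\,\mathrm{Ent}_s(G)$. By Lemma 5,
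$$\mathrm{Ent}(PG)\le\Big(1-\frac{e^{-2\lambda}}{5N^\eta}\Big)\mathrm{Ent}(G).$$
The initial density $G=\nu/\mu$ has entropy at most $\lambda N$. Pinsker's inequality completes the proof. □

Lemma 2 and the bounds following it now give the middle column of the table in Section 1.

The range $\beta Hk=O(1)$ of the earlier theorem allows an arbitrary constant, but it needs no new argument. There $f$ varies by at most $4\beta Hk$, so Theorem 1 alone gives mixing in $O(m^2N\log(Nm/\epsilon))$ steps. The earlier bound suppresses the step size. At bounded $m$, both this estimate and Theorem 2 improve on its $O(N^2\log1/\epsilon)$.

## 6 Hardness Above the Threshold

We reduce from bounded three-dimensional matching, using the following result.

**Lemma 6.** *There is $\xi_0>0$ for which the following problem is NP-hard. The input is a family of triples from an $n$-element set, with every element in one, two or three triples. Distinguish the case where some triples partition the set from the case where no disjoint triples cover more than $(1-\xi_0)n$ elements.*

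*Proof.* See [Petrank, 1994]. □

### 6.1 From a Sample to a Matching

Consider an IRL instance with the uniform prior and actions $1,2,3$. It *encodes* a family of triples with parameters $(M,J,\rho)$, where $\rho>0$, if the following hold.

- Each triple $t$ has its own *block* of $M$ states. Write $z_t$ for the mean of $x$ on this block, and $Y_e=\max_{t\ni e}z_t$ for each element $e$.
- The evidence consists of $J$ pairs $(o,1)$ for each element, all at distinct states.
- If $o$ is an observed state of $e$, then $Q^*(o,2,x)=Q^*(o,3,x)$. Neither this value nor $Q^*(o,1,x)-\rho Y_e$ depends on the rewards in the blocks.

Put $b=J\beta\rho$ in the energy model and $b=\frac23J\beta\rho$ in the softmax model.

**Lemma 7.** *There is an absolute integer $K$ with the following property. Suppose $M\ge9K^2$, $b=K\sqrt M$ and $b\beta H\le1$, and suppose some triples partition the set. Then from a posterior sample one can find in polynomial time, with probability at least $1-e^{-n}$, disjoint triples covering more than $(1-\xi_0)n$ elements.*

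*Proof.* We first show that
$$\Big|f-b\sum_eY_e-f_0\Big|\le n,\tag{14}$$
where $f_0$ is $f$ evaluated with all block rewards set to zero. In the energy model the left side vanishes.

In the softmax model an observation contributes $\chi(y)=-\log(1+2e^{-y})$, where $y=\beta(Q^*(o,1,x)-Q^*(o,2,x))$. Setting the block rewards to zero changes $y$ to $y_0=y-\beta\rho Y_e$. We have $|y|,|y_0|\le2\beta H$, $\chi'(0)=2/3$ and $|\chi''|\le1/4$. So
$$|\chi(y)-\chi(y_0)-\tfrac23\beta\rho Y_e|\le\beta^2H\rho/2 .$$
The sum over all $nJ$ observations is at most $nb\beta H$, which proves (14).

By (14), $\mu\le e^{2n}\mu'$, where under $\mu'$ the block rewards have law proportional to $e^{b\sum_eY_e}\nu$.

Let $\psi(\tau)=\log E_\nu e^{\tau z_t}$. Then $M\psi''(\tau)$ is the variance of one grid coordinate tilted by $e^{\tau x_s/M}$. For $0\le\tau\le3b\le M$, the tilted law is at least $e^{-2}$ times the uniform law, so $\psi''\ge e^{-2}/(3M)\ge1/(23M)$. Thus $\psi(\tau)-\tau^2/(46M)$ is convex on $[0,3b]$ and vanishes at $0$. It follows that
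$$\psi(lb)\le\frac l3\psi(3b)-\frac{l(3-l)K^2}{46},\qquad l=0,1,2,3.\tag{15}$$

Given $x$, assign each element $e$ to a triple attaining $Y_e$, breaking ties by a fixed rule. Let $l_t$ be the number of elements assigned to $t$, and call $t$ *partial* if $l_t\in\{1,2\}$.

The partition shows that $E_\nu e^{b\sum_eY_e}\ge e^{n\psi(3b)/3}$. On the event that a given assignment occurs, $\sum_eY_e=\sum_tl_tz_t$. By (15), an assignment with $P$ partial triples therefore has $\mu'$-probability at most
$$\exp\Big(\sum_t\psi(l_tb)-\frac n3\psi(3b)\Big)\le e^{-K^2P/23}.$$
There are at most $3^n$ assignments. Hence, for a large enough $K$,
$$\mu(P\ge\xi_0n/2)\le e^{2n}3^ne^{-K^2\xi_0n/46}\le e^{-n}.$$
The triples with $l_t=3$ are disjoint and cover at least $n-2P$ elements. □

### 6.2 Hard Instances

**Theorem 3.** *Fix either model, a grid size $m\ge2$, a rational $\gamma\in(0,1)$ and $\xi>0$. Consider instances with the uniform prior, three actions and distinct observed states. Unless NP = RP, none of the following classes has a randomized polynomial-time algorithm that samples within distance $1/2$ of the posterior:*

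1. *instances with $\beta\kappa\le C_1/\gamma^2$, where $C_1$ is an absolute constant;*
2. *for a fixed rational $a\in[0,1)$, instances with all transition probabilities at most $N^{-a}$ and $\beta\le N^{-1+a/2+\xi}$;*
3. *for a fixed integer $\Delta>1/\gamma$, instances with in-degree at most $\Delta$ and $\beta\le N^{-\theta+\xi}$.*

*Proof.* It suffices to construct in polynomial time, for all large $n$, an encoding in the class that satisfies the numerical conditions of Lemma 7. If a partition exists, a sampler then finds a large disjoint family with probability at least $1/2-e^{-n}$. In the other case of Lemma 6 no such family exists. This would give NP = RP.

In each construction $M$ is a perfect square, and $\beta$ is the rational number determined by $b=K\sqrt M$. Thus $\beta\le3b/(2J\rho)$.

*First construction.* A *cluster* is a set of $M$ states, and moving to a cluster means moving to a uniformly random member. The blocks are clusters. Each element $e$ also has a *choice* cluster, an *idle* cluster and $J$ observed states. The transitions are as follows.

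- From a block or an idle cluster, every action moves to that same cluster.
- From the choice cluster of $e$, the three actions move to the blocks of the triples containing $e$, with repetition if necessary.
- From an observed state of $e$, action 1 moves to the choice cluster of $e$, and actions 2 and 3 move to its idle cluster.

The mean optimal value on block $t$ is $Hz_t$. So this is an encoding with $\rho=\gamma^2H$, and $b\beta H\le3K^2M/(2J\gamma^2)$. All transition probabilities are at most $1/M$. There are at most $n$ triples, so $nJ\le N\le nJ+3nM$.

For class 1, take $M=9K^2$ and a constant $J\ge3K^2M/(2\gamma^2)$. Every state is reachable from at most $3J$ observed states, so $\kappa\le3JH$ by Lemma 2. Hence $\beta\kappa\le9b/(2\gamma^2)$, where $b=3K^2$.

For class 2, fix an integer $L$ with $(L+1)a<L$ and $1/(L+1)<\xi$. Take $J=n^L$, and let $M$ be the least square that is at least $\max\{9K^2,(2nJ)^a\}$. Then $M=o(J)$. So for large $n$ we have $b\beta H\le1$, $N\le2nJ$ and $1/M\le N^{-a}$. Finally,
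$$\beta=O(\sqrt M/J)=O(nN^{-1+a/2}),\qquad n\le N^{1/(L+1)} .$$

*Second construction.* For class 3, take $M=9K^2$ and make all block states absorbing. Add the following states.

- Each triple has a complete binary tree of depth two. Its root moves uniformly into the block of the triple.
- Each element $e$ has one choice state. Its actions move to a leaf in the tree of each triple containing $e$, with repetition if necessary. No leaf is used by two elements.
- The choice state of $e$ is the root of a complete $\Delta$-ary tree of depth $D$. The $J=\Delta^D$ leaves are the observed states of $e$.

At an observed state, action 1 moves to the parent, and actions 2 and 3 move to a private absorbing state. At every other non-root tree node, all actions move to the parent.

The in-degree is at most $\Delta$, and $N=\Theta(nJ)$. A block is entered $D+4$ steps after action 1 is taken at an observed state, so this is an encoding with $\rho=\gamma^{D+4}H$. Hence
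$$\beta=O((\gamma\Delta)^{-D})=O(J^{-\theta}).$$
Fix $L$ with $1/(L+1)<\xi$, and take the least $D$ with $J\ge n^L$. Then $J=\Omega(N^{L/(L+1)})$. For large $n$ we get $\beta\le N^{-\theta+\xi}$ and, since $\theta>0$, also $b\beta H\le1$. □

For $\gamma\ge1/2$, part 1 matches Theorem 2 up to an absolute constant, however long the horizon. Part 2 with $a=0$ shows that the exponent in $R_{max}=O(1/N)$ cannot be improved without an assumption on the instance.

## 7 Related Work

The model, `PolicyWalk` and the closest earlier theorem come from [Ramachandran and Amir, 2007], whose proof applies [Applegate and Kannan, 1991]. Later work has sought faster inference through variational approximations [Chan and van der Schaar, 2021; Bajgar *et al.*, 2026] or by sampling values in place of rewards [Bajgar *et al.*, 2024]. We know of no published extension of the reward range in the mixing theorem, and of no matching hardness result.

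Outside IRL, the closest general result is that of [Anari *et al.*, 2024]. It gives mixing of Glauber dynamics on $\{\pm1\}^N$ in $\tilde O(N^{1+O(b)})$ steps when the discrete Hessian has operator norm at most a small constant $b$ at every point. Our bound has the same form, and Lemma 5 follows their method. Their hypothesis, however, can fail when congestion is bounded.

For an example, take a square array of absorbing states. Give each row and each column a state that can move to any member of that line, and an observed state that leads to it. Then $\kappa\le2H$, so Theorem 2 allows constant $\beta$. In the energy model with $m=2$, at $x=-\mathbf 1$, any two states on a common line have mixed second difference $-2\beta\gamma^2H$. The Hessian criterion and the classical condition of [Dobrushin, 1968] therefore both require $\beta=O(N^{-1/2})$.

Identity (8) is an instance of [Boudou *et al.*, 2006]. Recent uses of Bochner's method for spin systems include [Göbel *et al.*, 2026; Wang, 2026; Leake and Li, 2026]. Absorbing an unbounded potential into a gradient term, as in (5), is the familiar role of Hardy's inequality. The one-sided bound (4) is a standard device in concentration for convex functions [Boucheron *et al.*, 2013]. Deriving hardness of sampling from hardness of approximation is also standard; see [Luby and Vigoda, 1999].

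## 8 Conclusions and Future Work

In the worst case, the largest reward scale at which the Bayesian IRL posterior can be sampled efficiently is of order $1/\kappa$, unless NP = RP. `PolicyWalk` attains this scale. Depending on the dynamics, it exceeds the previously known range by a factor of up to order $N$. We leave three questions open:

1. Can the factor $N^{C\beta\kappa}$ be removed from the mixing time, as it is from the relaxation time?
2. Is sampling hard on gridworlds when $\beta$ is a large constant? Our reductions do not produce gridworlds.
3. Does the threshold move when the evidence is drawn from the model rather than chosen in the worst case?

## References

[Anari *et al.*, 2022] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Entropic independence: optimal mixing of down-up random walks. In *STOC*, 2022. See also arXiv:2106.04105.

[Anari *et al.*, 2024] N. Anari, V. Jain, F. Koehler, H. T. Pham, and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. In *SODA*, 2024. arXiv:2307.10466.

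[Applegate and Kannan, 1991] D. Applegate and R. Kannan. Sampling and integration of near log-concave functions. In *STOC*, 1991.

[Bajgar *et al.*, 2024] O. Bajgar, A. Abate, K. Gatsis, and M. A. Osborne. Walking the values in Bayesian inverse reinforcement learning. In *UAI*, 2024.

[Bajgar *et al.*, 2026] O. Bajgar, P. Tisnikar, A. Abate, K. Gatsis, and M. Osborne. Q-based variational inverse reinforcement learning. arXiv:2608.16888, 2026.

[Boucheron *et al.*, 2013] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[Boudou *et al.*, 2006] A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.*, 232, 2006.

[Chan and van der Schaar, 2021] A. J. Chan and M. van der Schaar. Scalable Bayesian inverse reinforcement learning. In *ICLR*, 2021.

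[Diaconis and Saloff-Coste, 1996] P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab.*, 6, 1996.

[Dobrushin, 1968] R. L. Dobrushin. The description of a random field by means of conditional probabilities and conditions of its regularity. *Theory Probab. Appl.*, 13, 1968.

[Göbel *et al.*, 2026] A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins, and L. Schiller. A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545, 2026.

[Holley and Stroock, 1987] R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 46, 1987.

[Leake and Li, 2026] J. Leake and A. Li. Beyond the Bochner method: optimal spectral gaps for block dynamics of spin systems like the O(N) model. arXiv:2611.05228, 2026.

[Luby and Vigoda, 1999] M. Luby and E. Vigoda. Fast convergence of the Glauber dynamics for sampling independent sets. *Random Structures & Algorithms*, 15, 1999.

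[Petrank, 1994] E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 4(2):133–157, 1994.

[Ramachandran and Amir, 2007] D. Ramachandran and E. Amir. Bayesian inverse reinforcement learning. In *IJCAI*, pages 2586–2591, 2007.

[Wang, 2026] S. Wang. Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at β < 1/2. arXiv:2608.22159, 2026.
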